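\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}

\title{Boldness on One Dial\\
\large A Horizon-Free Guarantee for Isoelastic Betting with Bounded Gambles and Bounded Risk Aversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A player divides capital among many gambles in each of $n$ independent, identical rounds and maximizes the expected utility of the final capital. We ask what is lost if every bet must be isoelastic, that is, optimal for some power or logarithmic utility in a single round, so that the player controls only the exponent. Suppose that the allowed bets form a compact convex set, that none changes log capital by more than $b\le b_0$, and that relative risk aversion lies between two positive constants. We prove that multiplying the initial capital by $e^{Cb^2}$ makes up for the restriction, where $C$ depends only on $b_0$ and those two constants. It does not depend on the number of rounds, the number of gambles, or their joint law. A loss of order $b^2$ can already occur in one round. If the allowed bets form a polytope with a unique bet of highest mean, risk aversion need only be nonnegative and bounded. The factor then depends on the gambles, but still not on the horizon. This covers Kelly optimization with external capital. Conversely, any closed menu of bets that omits an isoelastic bet costs some isoelastic player a factor exponential in $n$.
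\end{abstract}

\section{Introduction}

You are offered a seat in a casino with a thousand tables. They all play at once, their outcomes may be correlated, and before each round you can spread your chips among them as you like. Your savings cannot be brought in, but they affect how much risk you want to take. Playing well means choosing a point in a thousand-dimensional set, round after round.

The house also has a machine with a single dial. Set to $\alpha$, it places the bet that maximizes the expectation of $x^\alpha/\alpha$, where $x$ is your capital after one round. The setting $\alpha=0$ gives the Kelly bet~\cite{Kelly}. You may turn the dial between rounds and do nothing else. How many extra chips should you ask for before agreeing to use the machine?

One would expect the price to grow with the length of the game. Unless your utility is special, the bet you really want is not among the machine's bets, so you lose a little in every round. Losses of this kind usually compound.

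The question comes from the work of Shalunov, Kitaev, Shalunov and Akopyan~\cite{SKSA}. They studied a single repeated gamble with utility $\ln(1+x)$, where the $1$ stands for illiquid capital. They observed that the value function is locally close to a power of $x$. Through a WKB approximation, they described optimal play by short-term isoelastic utilities whose exponent changes with capital and time. With one gamble, this describes how much to bet. With many gambles, it is a much stronger claim, because it also dictates what to bet on.

We prove that this description is correct up to a bounded factor in initial capital. The rounds are independent, the set of bets is compact and convex, and each round moves log capital by at most $b\le b_0$. If relative risk aversion is bounded above and away from zero, the price of the machine is at most $e^{Cb^2}$, for any number of rounds and tables (Theorem~\ref{th:main}). Thus an arbitrarily long game costs only a constant times what a single round can cost. The utility need not resemble a power function at any scale. For $\ln(1+x)$, whose risk aversion vanishes at $x=0$, the price is again bounded in the horizon, provided the bets form a polytope with a unique bet of highest mean (Theorem~\ref{th:illiquid}).

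The proof has two ingredients. The first is that the local shape of the value function, seen along an optimal trajectory, is a bounded supermartingale under a suitable measure. Its total variance and drift are therefore bounded, and in a round where both are small, the optimal bet is nearly isoelastic. This alone is not enough. A player who changes bets leaves the optimal trajectory, and a risk-averse player cares most about the rare occasions when the change does real harm. The second ingredient is to impose the restriction gradually, through a continuous family of games, so that each game needs to be studied only along its own optimal trajectory.

\section{Utility functions}

\subsection{Isoelastic Bets}

One round is described by a bounded random vector $(a_1,\dots,a_d)$ of gain factors and a nonempty compact convex set $K\subset\RR^d$ of allowed bets. For example, $K$ is the simplex $\{\lambda_i\ge0,\ \sum_i\lambda_i\le1\}$ if borrowing and short selling are forbidden. The bet $\lambda\in K$ multiplies the capital by
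\begin{equation}
R_\lambda=1+\sum_{i=1}^d\lambda_i(a_i-1).
\end{equation}
We assume that distinct bets give distinct random variables, that $R_\lambda>0$, and that
\begin{equation}\label{bounded}
|\ln R_\lambda|\le b\qquad\text{for all }\lambda\in K,
\end{equation}
where $b>0$. The law of the gain factors is otherwise arbitrary. We write $\|\cdot\|$ for the $L^2$ norm of a random variable in one round.

It is convenient to use log capital $y=\ln x$. In this variable, the isoelastic utility with risk parameter $\alpha$ is
\begin{equation}
w_\alpha(y)=\frac{e^{\alpha y}-1}{\alpha},\qquad w_0(y)=y.
\end{equation}
For $\alpha<1$, the function $\EE\, w_\alpha(\ln R_\lambda)$ is strictly concave in $\lambda$. Its maximizer $\lambda_*(\alpha)$ is unique and depends continuously on $\alpha$. We call it an \emph{isoelastic bet}. Put
\begin{equation}
s_\alpha=\ln R_{\lambda_*(\alpha)},\qquad
q_\alpha=\frac{e^{\alpha s_\alpha}}{\EE\, e^{\alpha s_\alpha}}.
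\end{equation}
The first-order condition that characterizes $\lambda_*(\alpha)$ is
\begin{equation}\label{foc}
\EE\bigl[q_\alpha R_\lambda e^{-s_\alpha}\bigr]\le1\qquad\text{for all }\lambda\in K.
\end{equation}
For $\alpha=0$, this is the familiar property of the Kelly bet used by Bell and Cover~\cite{BC}.

\subsection{Bounded Risk Aversion}

Let $\alpha_-<0<\alpha_+\le1$. The class $\UU(\alpha_-,\alpha_+)$ consists of the differentiable utilities $U$ for which $F_0(y)=U(e^y)$ has a positive derivative and
\begin{equation}\label{class}
e^{\alpha_-z}F_0'(y)\le F_0'(y+z)\le e^{\alpha_+z}F_0'(y)\qquad(y\in\RR,\ z\ge0).
\end{equation}
For smooth $U$, this says that the relative risk aversion $-xU''(x)/U'(x)$ lies between $1-\alpha_+$ and $1-\alpha_-$. It may oscillate in any way within that range. The function $\ln(1+x)$ belongs to $\UU(\alpha_-,1)$ for every $\alpha_-<0$.

There have been several attempts to serve all utilities with a one-parameter family of portfolios. This is possible exactly for geometric Brownian prices and continuous trading~\cite{Merton}. In general, exact fund separation needs special utilities~\cite{CS} or special markets~\cite{SST}. Merton and Samuelson~\cite{MS} showed that the frontier built from the mean and variance of log returns does not become valid at long horizons. They did obtain separation in the limit where a fixed horizon is cut into ever shorter periods. They also introduced the measure of loss that we use, the equivalent initial wealth.

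Turnpike theorems take a different route. They fix a utility that behaves like a power at large wealth and show that early bets approach the corresponding isoelastic bet as the horizon grows~\cite{Mossin,Hakansson,HR,DRB,GKRX}. Rates are obtained in~\cite{BZ,Yamamichi}. The closest result about welfare that we know is due to Guasoni, Muhle-Karbe and Xing~\cite{GMX}. For such a utility, under further conditions at low wealth and on the market, the certainty equivalent of the isoelastic portfolio is asymptotic to the optimal one. Their markets are more general than ours, and their loss tends to zero. Our bound instead holds at every horizon and every initial capital, uniformly over a class of utilities with no limiting exponent.

\section{Repeated gambling with a menu}

The game has $n$ independent, identical rounds. As in~\cite{SKSA}, the index $k$ is the number of rounds that remain. A \emph{menu} is a nonempty closed set $S\subset K$. The best expected utility for a player who must always bet from $S$ is given by
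\begin{equation}\label{menu}
f^S_0=U,\qquad f^S_k(x)=\max_{\lambda\in S}\EE\, f^S_{k-1}(xR_\lambda).
\end{equation}
The unrestricted value is $f_k=f_k^K$. For a compact interval $J$ of risk parameters, let $S(J)=\{\lambda_*(\alpha):\alpha\in J\}$. With this menu, the maximum in~\eqref{menu} is over a single real number.

\begin{Theorem}\label{th:main}
Let $\alpha_-<0<\alpha_+<1$ and $b_0>0$, and put $J=[\alpha_-,(1+\alpha_+)/2]$. There is a constant $C=C(\alpha_-,\alpha_+,b_0)$ such that, whenever~\eqref{bounded} holds with $b\le b_0$,
\begin{equation}
\boxed{\;f_n^{S(J)}\bigl(e^{Cb^2}x\bigr)\ge f_n(x)\;}
\end{equation}
for all $U\in\UU(\alpha_-,\alpha_+)$, all $n$, and all $x>0$.
\end{Theorem}

\begin{Theorem}\label{th:illiquid}
Suppose that~\eqref{bounded} holds and that $K$ is a polytope on which $\EE R_\lambda$ has a unique maximizer, denoted by $\lambda_*(1)$. For every $\alpha_-<0$, there is a constant $B$, depending on $\alpha_-$, $K$ and the law of the gain factors, such that
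\begin{equation}
f_n^{S([\alpha_-,1])}\bigl(e^{B}x\bigr)\ge f_n(x)
\end{equation}
for all $U\in\UU(\alpha_-,1)$, all $n$, and all $x>0$.
\end{Theorem}

We prove the two theorems together, with $J=[\alpha_-,\alpha_++\delta]$. In Theorem~\ref{th:main}, $\delta=(1-\alpha_+)/2$. In Theorem~\ref{th:illiquid}, we set $\alpha_+=1$, choose a small $\delta$ below, and define $\lambda_*(\alpha)=\lambda_*(1)$ for $\alpha>1$.

The letters $c,C$ denote positive constants that may change from line to line. In the setting of Theorem~\ref{th:main}, they depend only on $\alpha_\pm$ and $b_0$. In the setting of Theorem~\ref{th:illiquid}, they may depend on the same data as $B$. The notations $O(\cdot)$ and $\asymp$ (equality up to constant factors) follow the same convention.

We first record the cost of missing an isoelastic bet. Call a random variable $r$ \emph{feasible} if $-b\le r\le\ln R_\lambda$ for some $\lambda\in K$. Define its shortfall by
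\begin{equation}
\Gamma_\alpha(r)=\EE\bigl[q_\alpha(s_\alpha-r)\bigr].
\end{equation}

\begin{Proposition}\label{prop:gap}
With a suitable choice of $\delta$ in the setting of Theorem~\ref{th:illiquid}, the map $\lambda_*$ is continuous on $J$. For all $\alpha\in J$ and all feasible $r$,
\begin{equation}\label{gap}
c\,\|r-s_\alpha\|^2\le\Gamma_\alpha(r)\le C\,\EE\bigl[w_\alpha(s_\alpha)-w_\alpha(r)\bigr].
\end{equation}
\end{Proposition}

\begin{proof}
Put $v=r-s_\alpha$ and $P=\EE[q_\alpha(1-e^v)]$. Then $|v|\le2b$, $q_\alpha\asymp1$, and
\begin{align}
\Gamma_\alpha(r)&=P+\EE\bigl[q_\alpha(e^v-1-v)\bigr],\\
\frac{\EE[w_\alpha(s_\alpha)-w_\alpha(r)]}{\EE\, e^{\alpha s_\alpha}}
&=P+\EE\bigl[q_\alpha\bigl(w_1(v)-w_\alpha(v)\bigr)\bigr].\label{gap2}
\end{align}
Whenever~\eqref{foc} holds, we have $P\ge0$, and hence $\Gamma_\alpha(r)\asymp P+\|v\|^2$. The difference $w_1(v)-w_\alpha(v)$ has the sign of $1-\alpha$ and size $\asymp|1-\alpha|v^2$. This proves~\eqref{gap} for $\alpha\le1-\delta$, which is all of $J$ in Theorem~\ref{th:main}.

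For Theorem~\ref{th:illiquid}, write $R_*=R_{\lambda_*(1)}$. There is $\eta>0$ such that $\EE[R_*-R_\lambda]\ge\eta\|R_*-R_\lambda\|$ at the vertices of $K$, and by convexity on all of $K$. For small $\delta$ and $|\alpha-1|\le\delta$, it follows that
\[
\EE\bigl[R_*^{\alpha-1}(R_*-R_\lambda)\bigr]\ge\tfrac{\eta}{2}\,\|R_*-R_\lambda\|.
\]
Thus $\lambda_*$ is constant on $[1-\delta,1+\delta]$, and~\eqref{foc} holds there. If $r\le\ln R_\lambda$, we also get
\[
P\ge c\bigl(\|R_*-R_\lambda\|+\EE[R_\lambda-e^r]\bigr)\ge c'\|v\|^2,
\]
with $c'$ independent of $\delta$. After decreasing $\delta$, the last term of~\eqref{gap2} is at most $P/2$ in absolute value. This gives~\eqref{gap} for the remaining $\alpha$.
\end{proof}

\section{Interpolating games}

For $0\le t\le1$, consider an auxiliary game in which a move is a pair $(\lambda,\beta)\in K\times J$ and log capital increases by
\begin{equation}\label{move}
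r=t\ln R_\lambda+(1-t)s_\beta.
\end{equation}
At $t=1$ this is the unrestricted game, and at $t=0$ it is the game with menu $S(J)$. Every move is feasible, by the concavity of the logarithm and the convexity of $K$. For every $t$ and every $\alpha\in J$, the increment $s_\alpha$ is available through the move $(\lambda_*(\alpha),\alpha)$. We will bound the derivative of the value in $t$, in the spirit of the interpolation method of statistical mechanics~\cite{GT}.

Fix $t$. None of our constants will depend on it. The value function in log capital is
\begin{equation}\label{bellman}
F_k(y)=\max_{(\lambda,\beta)}\EE\,F_{k-1}(y+r).
\end{equation}
The objective is continuous and the set of moves is compact, so we can fix a Borel choice of optimal moves. Let $M_k(y)$ be the expectation of $F_0'$ at the final log capital when these moves are followed from the state $(k,y)$. With $r$ the optimal increment at that state,
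\begin{equation}\label{marg}
M_k(y)=\EE\,M_{k-1}(y+r).
\end{equation}

By~\eqref{class}, $F_0(y+z)\ge F_0(y)+F_0'(y)w_{\alpha_-}(z)$ for $z$ of either sign. A player starting at $y+z$ can copy the moves of one starting at $y$, so
\begin{equation}\label{support}
F_k(y+z)\ge F_k(y)+M_k(y)\,w_{\alpha_-}(z)\qquad(y,z\in\RR).
\end{equation}
Hence $F_k$ is a convex function of $w_{\alpha_-}(y)$, with subgradient $e^{-\alpha_-y}M_k(y)$. In particular, $M_k$ lies between the left and right derivatives of $F_k$, and $F_k$ is an antiderivative of $M_k$. Also,
\begin{equation}\label{lower}
M_k(y+z)\ge e^{\alpha_-z}M_k(y)\qquad(z\ge0).
\end{equation}

The auxiliary games are not convex, and their values need not be concave in capital. Nevertheless, the upper bound in~\eqref{class} survives up to a factor that does not grow with $k$.

\begin{Proposition}\label{prop:harnack}
There is a constant $C_1$ such that, for all $k$ and $y$,
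\begin{equation}\label{upper}
M_k(y+z)\le e^{C_1b+\alpha_+z}M_k(y)\qquad(z\ge0).
\end{equation}
\end{Proposition}

\begin{proof}
We first prove the bound with a constant $C$ in place of $e^{C_1b}$. This suffices if $b$ exceeds a fixed positive threshold. We then treat small $b$ separately.

\emph{General $b$.} Run the optimal strategies from $y$ and from $y+z$ on the same outcomes. Let $A_j$ and $B_j$ be their respective accumulated increments after $j$ rounds. Let $\tau$ be the first $j\le k$ with $A_j-B_j\ge1$, and let $E$ be the event that there is such a $j$. On $E$ we have $A_\tau-B_\tau\le1+2b$. Put
\[
N=F_0(y+B_k)-F_0(y+A_k).
\]

Starting from $y$, copy the moves of $B$ until $\tau$ and those of $A$ afterwards. On $E$, this loses at most $CF_0'(y+A_k)$ in utility compared with $A$. On $E^c$, it gains $N$, and $N\ge-CF_0'(y+A_k)$ there because $B_k>A_k-1$. Since $A$ is optimal,
\begin{equation}\label{upside}
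\EE[N^+;E^c]\le CM_k(y).
\end{equation}

Starting from $y+z$, copy $A$ until $\tau$ and $B$ afterwards. On $E$, this gains at least $cF_0'(y+z+B_k)$ compared with $B$. On $E^c$, it loses at most $e^{\alpha_+z}N^+$, by~\eqref{class}. Since $B$ is optimal, \eqref{upside} gives
\[
\EE\bigl[F_0'(y+z+B_k);E\bigr]\le Ce^{\alpha_+z}M_k(y).
\]

On $E^c$, either $|B_k-A_k|\le1$, or $B_k>A_k+1$ and $N\ge cF_0'(y+B_k)$. In both cases,
\[
F_0'(y+z+B_k)\le e^{\alpha_+z}F_0'(y+B_k)\le Ce^{\alpha_+z}\bigl(F_0'(y+A_k)+N^+\bigr).
\]
Taking expectations and using~\eqref{upside} again, we obtain $M_k(y+z)\le Ce^{\alpha_+z}M_k(y)$.

\emph{Small $b$.} For $b$ below a threshold depending on $\alpha_\pm$, we can choose $\eps=Cb^2\le b/2$ so that
\begin{equation}\label{eps}
w_{\alpha_-}(z+\eps)\ge w_{\alpha_+}(z)\qquad(|z|\le2b).
\end{equation}
Call a function of $y$ a \emph{line} if it is affine in $\xi=e^{\alpha_+y}$. We prove the following by induction on $k$: if $L$ is a line, $y_1\le y\le y_2$, and $F_k(y_i)\ge L(y_i)$ for $i=1,2$, then
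\begin{equation}\label{chord}
F_k(y+\eps)\ge L(y).
\end{equation}
For $k=0$ this holds because $F_0$ is increasing and concave in $\xi$. For $k>0$, consider the closed set $T=\{F_k\ge L\}$.

Suppose that $T$ has no point in $(-\infty,y-2b]$, and take $y_1=\min T$. Then $F_k(y_1)=L(y_1)$ and $F_k<L$ to the left of $y_1$, so $M_k(y_1)\ge L'(y_1)$. By~\eqref{support} and~\eqref{eps},
\[
F_k(y+\eps)\ge L(y_1)+M_k(y_1)\,w_{\alpha_+}(y-y_1)\ge L(y).
\]
If $T$ has no point in $[y+2b,\infty)$, the same calculation works at $y_2=\max T$. There $M_k(y_2)\le L'(y_2)$ and $w_{\alpha_+}(y-y_2)\le0$.

Otherwise, we can take $y_1\le y-2b$ and $y_2\ge y+2b$. Write $\xi=\pi_1\xi_1+\pi_2\xi_2$ as a convex combination, and let $r_i$ be the optimal increment at $(k,y_i)$. For each outcome of the round, let $\tilde L$ be the line that agrees with $F_{k-1}$ at $y_1+r_1$ and $y_2+r_2$. Both points $y+r_i$ lie between these two. By induction, $F_{k-1}(y+r_i+\eps)\ge\tilde L(y+r_i)$. The numbers $p_i=\pi_i\xi_i/\xi$ sum to one, and $\tilde L$ is affine in $\xi$, so
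\[
F_k(y+\eps)\ge\sum_ip_i\,\EE\tilde L(y+r_i)
=\sum_i\pi_i\,\EE\tilde L(y_i+r_i)
=\sum_i\pi_iF_k(y_i)\ge L(y).
\]
This proves~\eqref{chord}.

Thus the concave envelope $\bar F$ of $F_k$ in the variable $\xi$ satisfies $F_k(y)\le\bar F(y)\le F_k(y+\eps)$. Together with~\eqref{support}, this gives
\begin{align*}
M_k(y+z)\,w_{\alpha_-}(b)&\le\bar F(y+z+b)-\bar F(y+z-\eps),\\
M_k(y)\,|w_{\alpha_-}(-b)|&\ge\bar F(y-\eps)-\bar F(y-b).
\end{align*}
The second interval lies to the left of the first. Comparing the slopes of $\bar F$ with respect to $\xi$, we get
\[
\frac{M_k(y+z)}{M_k(y)}\le e^{\alpha_+z}\,
\frac{w_{\alpha_+}(b)-w_{\alpha_+}(-\eps)}{w_{\alpha_+}(-\eps)-w_{\alpha_+}(-b)}\cdot
\frac{|w_{\alpha_-}(-b)|}{w_{\alpha_-}(b)}.
\]
Both numerators and both denominators on the right are $b(1+O(b))$, and~\eqref{upper} follows.
\end{proof}

\section{Short-term utility}

We now measure how fast the local shape of the value function can change. Let
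\begin{equation}
W=b\max\Bigl(1,\frac{C_1}{2\delta}\Bigr),\qquad I=[-W-3b,\,W+3b].
\end{equation}
For $z\in I$, define
\begin{equation}
D_k^z(y)=\frac{F_k(y+z)-F_k(y)}{M_k(y)}-z.
\end{equation}
By~\eqref{lower} and~\eqref{upper}, $M_k(y+z)/M_k(y)=e^{O(b)}$ for $z=O(b)$. Therefore,
\begin{equation}\label{Dbound}
|D_k^z(y)|\le Cb^2\qquad(z\in I).
\end{equation}

Fix a state $(k,y)$ with optimal increment $r$, and put
\begin{equation}
q=\frac{M_{k-1}(y+r)}{M_k(y)},\qquad
\Delta^z=\frac{F_k(y+z)-\EE\,F_{k-1}(y+z+r)}{M_k(y)}.
\end{equation}
Then $\EE q=1$ by~\eqref{marg}, and $q\asymp1$. The number $\Delta^z\ge0$ is the loss from making the move that is optimal at $y$ when the log capital is $y+z$. Since $F_k(y)=\EE F_{k-1}(y+r)$,
\begin{equation}\label{super}
\boxed{\;\EE\bigl[q\,D_{k-1}^z(y+r)\bigr]=D_k^z(y)-\Delta^z.\;}
\end{equation}
We attach two numbers to the state:
\begin{equation}
\theta^2=\frac1{b^3}\int_I\Var\bigl(D_{k-1}^z(y+r)\bigr)\,dz,\qquad
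\Delta=\frac1b\int_I\Delta^z\,dz.
\end{equation}

Let $y_n,\dots,y_0$ be the optimal trajectory from a given $y_n$, and let $\theta_k,\Delta_k$ be these numbers at $(k,y_k)$. Let $Q$ be the probability measure with density $F_0'(y_0)/M_n(y_n)$. Its conditional density in each round is $q$. This weighting by marginal utility is familiar from the work of Kramkov and S\^irbu~\cite{KS} and from turnpike theory~\cite{GKRX}.

\begin{Proposition}\label{prop:budget}
For all $n$ and $y_n$, we have $\EE_Q\sum_{k=1}^n(\theta_k^2+\Delta_k)\le Cb^2$.
\end{Proposition}

\begin{proof}
Fix $z\in I$, and write $D_k=D_k^z(y_k)$ and $\Delta_k^z$ for the value of $\Delta^z$ at $(k,y_k)$. Summing~\eqref{super} and using~\eqref{Dbound}, we get $\EE_Q\sum_k\Delta_k^z\le Cb^2$. Conditionally on the past,
\[
\Var_Q(D_{k-1})=\EE_Q[D_{k-1}^2]-(D_k-\Delta_k^z)^2
\le\EE_Q[D_{k-1}^2]-D_k^2+Cb^2\Delta_k^z.
\]
Hence the expected sum of these conditional variances is at most $Cb^4$. Because $q\ge c$, a conditional variance under the original law is at most $C$ times the one under $Q$. It remains to integrate over $I$, which has length $O(b)$.
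\end{proof}

The next proposition identifies the short-term utility. If the shape of $F_{k-1}$ is nearly the same after two outcomes, then its derivative is nearly an exponential times a periodic function. We remove the periodic factor by averaging over one period. The drift $\Delta$ then shows that the actual move is nearly optimal for the averaged function.

\begin{Proposition}\label{prop:local}
At every state there is $\alpha\in J$ such that
\begin{equation}\label{local}
\Gamma_\alpha(r)+\|q-q_\alpha\|^2\le C(\theta^2+\Delta).
\end{equation}
\end{Proposition}

\begin{proof}
Translate log capital so that the state is at $0$, and rescale utility so that $M_k(0)=1$. Write $F,M,D^z$ for $F_{k-1},M_{k-1},D_{k-1}^z$. Then $q=M(r)$, and $M(y)\asymp1$ for $y=O(b)$.

For $\rho,\rho'\in[-b,b]$, define
\[
e(\rho,\rho')^2=\frac1{b^3}\int_I\bigl(D^z(\rho)-D^z(\rho')\bigr)^2dz.
\]
If $r'$ is an independent copy of $r$, then $\EE\,e(r,r')^2=2\theta^2$. Let $\phi$ be a smooth function supported in $I$ with $|\phi'|\le Cb^{-2}$. Integration by parts gives
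\[
\Phi_\phi(\rho):=\frac1{M(\rho)}\int\phi(z)M(\rho+z)\,dz
=\int\phi(z)\,dz-\int\phi'(z)D^z(\rho)\,dz.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{test}
|\Phi_\phi(\rho)-\Phi_\phi(\rho')|\le C\,e(\rho,\rho').
\end{equation}

\emph{The averaging kernel.} Let $\chi$ be a smooth probability density supported in $[0,b]$, with $\chi\le C/b$ and $|\chi'|\le C/b^2$. Put $\sigma^2=\Var(r)$, and suppose first that $\sigma>0$. Since $\EE(r-r')^2=2\sigma^2$, there are $\rho_0<\rho_1$ in $[-b,b]$ such that
\[
e(\rho_0,\rho_1)\le\frac{\theta}{\sigma}\,\ell,\qquad\text{where }\ell=\rho_1-\rho_0.
\]
Define $\omega$ by $e^{\omega\ell}=M(\rho_1)/M(\rho_0)$. Then $e^{-\omega v}\asymp1$ for $0\le v\le\ell$, even if $\omega$ is large. Set
\[
\psi(z)=\frac1\ell\int_0^\ell e^{-\omega v}\chi(z-v)\,dv.
\]
If $\sigma=0$, set $\psi=\chi$. In both cases, $\psi$ is supported in $[0,3b]$, and it satisfies $0\le\psi\le C/b$, $|\psi'|\le C/b^2$ and $\int\psi\asymp1$. Define
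\begin{equation}
G(y)=\int\psi(z)F(y+z)\,dz,\qquad
\alpha=\min_{|y|\le W}\frac{G''(y)}{G'(y)},\qquad
g(y)=e^{-\alpha y}G'(y).
\end{equation}
The function $G'$ inherits~\eqref{lower} and~\eqref{upper}. Hence $\alpha_-\le\alpha\le\alpha_++C_1b/(2W)$, so that $\alpha\in J$. On $[-W,W]$, the function $g$ is nondecreasing and $g\asymp1$.

\emph{The averaged function is nearly isoelastic.} We claim that
\begin{equation}\label{gflat}
\|g(r)-g(\EE r)\|\le C\theta.
\end{equation}
This is trivial if $\sigma=0$. Otherwise, let $H(y)=\int\chi(z)M(y+z)\,dz$. Then $G'(y)=\ell^{-1}\int_0^\ell e^{-\omega v}H(y+v)\,dv$, and so
\[
G''(y)-\omega G'(y)=\frac{M(\rho_0)}{\ell}
\left(\frac{H(y+\ell)}{M(\rho_1)}-\frac{H(y)}{M(\rho_0)}\right).
\]
The expression in parentheses is $\Phi_\phi(\rho_1)-\Phi_\phi(\rho_0)$ for $\phi(z)=\chi(z-y+\rho_0)$. This $\phi$ is supported in $I$ when $|y|\le W$. By~\eqref{test}, $G''/G'=\omega+O(\theta/\sigma)$ on $[-W,W]$. Thus $0\le g'\le C\theta/\sigma$ there, which proves~\eqref{gflat}.

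\emph{The move is nearly isoelastic.} The increment $s_\alpha$ is available at every log capital $z$. Therefore, $\EE F(z+s_\alpha)-\EE F(z+r)\le\Delta^z$. Integrating against $\psi$ and using $\Delta^z\ge0$, we obtain
\[
\EE\bigl[G(s_\alpha)-G(r)\bigr]\le C\Delta.
\]
Since $g$ is nondecreasing on an interval that contains $r$ and $s_\alpha$,
\[
G(s_\alpha)-G(r)=\int_r^{s_\alpha}g(y)e^{\alpha y}\,dy
\ge g(r)\bigl(w_\alpha(s_\alpha)-w_\alpha(r)\bigr).
\]
This holds whichever of $r$ and $s_\alpha$ is larger. Take expectations, replace $g(r)$ by $g(\EE r)$ using~\eqref{gflat}, and apply Proposition~\ref{prop:gap}. The result is
\[
\Gamma_\alpha(r)\le C\Delta+C\theta\|r-s_\alpha\|\le C\Delta+C\theta\sqrt{\Gamma_\alpha(r)}.
\]
Hence both $\Gamma_\alpha(r)$ and $\|r-s_\alpha\|^2$ are at most $C(\theta^2+\Delta)$.

Finally, $q=e^{\alpha r}g(r)/\Phi_\psi(r)$. Both $g(r)$ and $\Phi_\psi(r)$ are $\asymp1$, and their standard deviations are at most $C\theta$, by~\eqref{gflat} and~\eqref{test}. For some number $A$, it follows that
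\[
\|q-Ae^{\alpha s_\alpha}\|\le C\bigl(\theta+\|r-s_\alpha\|\bigr).
\]
As $q$ and $q_\alpha$ both have mean one, the same bound holds for $\|q-q_\alpha\|$.
\end{proof}

The derivative of the increment~\eqref{move} in $t$ is $\ln R_\lambda-s_\beta$. We can now bound its value to the player.

\begin{Proposition}\label{prop:slope}
If $t<1$, the optimal move $(\lambda,\beta)$ at every state satisfies
\begin{equation}
\EE\bigl[q\,(\ln R_\lambda-s_\beta)\bigr]\le C(\theta^2+\Delta).
\end{equation}
\end{Proposition}

\begin{proof}
Take $\alpha$ from Proposition~\ref{prop:local}. Put $\nu=\|q-q_\alpha\|$, $\gamma_0=\Gamma_\alpha(s_\beta)$ and $\gamma_1=\Gamma_\alpha(\ln R_\lambda)$. By the first inequality in~\eqref{gap},
\begin{equation}\label{slope1}
\EE\bigl[q\,(\ln R_\lambda-s_\beta)\bigr]
\le\gamma_0-\gamma_1+C\nu\bigl(\sqrt{\gamma_0}+\sqrt{\gamma_1}\bigr)
\le2\gamma_0+C\nu^2.
\end{equation}

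To bound $\gamma_0$, compare the optimal move with $(\lambda,\alpha)$. This changes the increment by $(1-t)(s_\alpha-s_\beta)$ and cannot improve the value. By~\eqref{support},
\[
0\ge(1-t)\,\EE\bigl[q\,(s_\alpha-s_\beta)\bigr]-C(1-t)^2\|s_\alpha-s_\beta\|^2.
\]
Dividing by $1-t$ and replacing $q$ by $q_\alpha$, we get $\gamma_0\le C\nu\sqrt{\gamma_0}+C(1-t)\gamma_0$. Moreover, $(1-t)\gamma_0\le t\gamma_1+(1-t)\gamma_0=\Gamma_\alpha(r)$. Thus $\gamma_0\le C(\nu^2+\Gamma_\alpha(r))$. Now combine~\eqref{slope1} with~\eqref{local}.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:main} and~\ref{th:illiquid}]
Along an optimal trajectory, let $\Sigma=\sum_{k=1}^n(\ln R_{\lambda_k}-s_{\beta_k})$. By Propositions~\ref{prop:budget} and~\ref{prop:slope},
\begin{equation}\label{total}
\EE_Q\Sigma\le B,\qquad B=Cb^2,
\end{equation}
for all $t<1$, all $n$ and every initial capital.

Fix $n$ and $y$. Indicate the dependence of the value on $t$ by a superscript, and put
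\[
\varphi(t)=F_n^{(t)}\bigl(y+(1-t)B\bigr).
\]
This function is continuous on $[0,1]$. Let $0\le t-h<t<1$. In game $t-h$, start from $y+(1-t+h)B$ and copy the moves that are optimal for $\varphi(t)$, regarded as functions of the past outcomes. The final log capital changes by $h(B-\Sigma)$. By~\eqref{support} for $k=0$,
\[
\varphi(t-h)\ge\varphi(t)+M_n^{(t)}\bigl(y+(1-t)B\bigr)\,
\EE_Q\,w_{\alpha_-}\bigl(h(B-\Sigma)\bigr).
\]
We have $|\Sigma|\le2bn$, and the factor $M_n^{(t)}$ is bounded uniformly in $t$. The term linear in $h$ is nonnegative by~\eqref{total}. Hence $\varphi(t-h)\ge\varphi(t)-Ah^2$ for some $A$ independent of $t$ and $h$.

Summing over ever finer partitions shows that $\varphi$ is nonincreasing on $[0,1)$. By continuity, $\varphi(0)\ge\varphi(1)$, that is,
\[
f_n^{S(J)}(e^{B+y})\ge f_n(e^y).
\]
This is Theorem~\ref{th:main}. It is also Theorem~\ref{th:illiquid}, where $S(J)=S([\alpha_-,1])$.
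\end{proof}

The proof of Theorem~\ref{th:main} never uses that different rounds are identical. It applies without change to independent rounds with different laws and different sets $K$, subject to a common bound~\eqref{bounded}. Each round then has its own menu of isoelastic bets.

\section{Consequences and sharpness}

The isoelastic bets are not just one adequate menu among many. Every adequate menu contains them. To state this, say that a menu $S$ has \emph{bounded cost} for $U$ if there is a number $A$ such that $f_n^S(Ax)\ge f_n(x)$ for all $n$ and $x$.

\begin{Proposition}
A menu $S$ has bounded cost for every utility in every class $\UU(\alpha_-,\alpha_+)$ with $\alpha_+<1$ if and only if it contains $\lambda_*(\alpha)$ for all $\alpha<1$. If it omits $\lambda_*(\alpha)$, the isoelastic player with parameter $\alpha$ needs a factor in initial capital that grows exponentially with $n$.
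\end{Proposition}

\begin{proof}
Sufficiency follows from Theorem~\ref{th:main}. For necessity, take $U(x)=w_\alpha(\ln x)$. Then~\eqref{menu} gives
\[
f_n^S(x)=w_\alpha(\ln x+nv_S),\qquad
v_S=\max_{\lambda\in S}w_\alpha^{-1}\bigl(\EE\,w_\alpha(\ln R_\lambda)\bigr).
\]
If $\lambda_*(\alpha)\notin S$, then $v_S<v_K$, and the required factor is $e^{n(v_K-v_S)}$.
\end{proof}

Because the constant in Theorem~\ref{th:main} is uniform, a strategy can be replaced without knowing whose utility it serves.

\begin{Proposition}
In the setting of Theorem~\ref{th:main}, let $X$ be the final capital of any $n$-round strategy. There is a strategy with the same initial capital and with menu $S(J)$, drawn at random from a finite list before the game, whose final capital $\hat X$ satisfies
\[
\EE\,U\bigl(e^{2Cb^2}\hat X\bigr)\ge\EE\,U(X)\qquad
\text{for all }U\in\UU(\alpha_-,\alpha_+).
\]
\end{Proposition}

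\begin{proof}
Normalize $U(1)=0$ and $U'(1)=1$. By~\eqref{class}, the normalized class is convex, and it is compact under locally uniform convergence. For each $U$, Theorem~\ref{th:main} gives a strategy with menu $S(J)$ whose advantage $\EE U(e^{2Cb^2}\hat X)-\EE U(X)$ is strictly positive. The advantage of a fixed strategy is continuous and linear in $U$. By compactness, there are $m$ strategies such that every $U$ gives at least one of them a positive advantage.

The vectors of these $m$ advantages form a compact convex set disjoint from $(-\infty,0]^m$. A separating hyperplane provides probabilities for the $m$ strategies under which the mean advantage is positive for every $U$.
\end{proof}

Next, the order of the loss in Theorem~\ref{th:main} cannot be improved.

\begin{Proposition}
Fix $\alpha_-<0<\alpha_+<1$, and let $J$ be as in Theorem~\ref{th:main}. There are $U\in\UU(\alpha_-,\alpha_+)$ and $c>0$, and rounds with $d=2$ and arbitrarily small $b$, for which $f_1^{S(J)}(e^{cb^2})<f_1(1)$.
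\end{Proposition}

\begin{proof}
Let $\zeta$ be uniform on $\{-1,0,1\}$, let $K=[-1,1]^2$, and put
\[
a_1=1+\eps\zeta+\eps^2,\qquad a_2=1+\eps\bigl(\zeta^2-\tfrac23\bigr).
\]
We can take $b\asymp\eps$. Let $U(e^y)$ equal $w_{\alpha_-}(y)$ for $y\le0$ and $w_{\alpha_+}(y)$ for $y\ge0$. With $v=\lambda_1\zeta+\lambda_2(\zeta^2-\frac23)$, a Taylor expansion gives $\EE U(R_\lambda)=\eps^2\Psi(\lambda)+O(\eps^3)$, where
\[
\Psi(\lambda)=\lambda_1-\frac{1-\alpha_+}{2}\,\EE(v^+)^2-\frac{1-\alpha_-}{2}\,\EE(v^-)^2.
\]
For an isoelastic utility, the corresponding expression is $\lambda_1-(1-\alpha)(\lambda_1^2/3+\lambda_2^2/9)$. So the second coordinate of $\lambda_*(\alpha)$ tends to zero with $\eps$, uniformly on $J$.

The maximum of $\Psi$ on the segment $\lambda_2=0$ is attained at some $\lambda_1>0$. At that point,
\[
\frac{\partial\Psi}{\partial\lambda_2}=\frac{\lambda_1(\alpha_+-\alpha_-)}{9}>0.
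\]
Hence $f_1(1)-f_1^{S(J)}(1)\ge c'\eps^2$ for small $\eps$. Since $U'$ is bounded near $1$, the claim follows.
\end{proof}

Finally, it matters that the dial can be turned in response to outcomes. Suppose that $\lambda_*(-1)\ne\lambda_*(1/2)$, and put $m_\alpha=\EE\, e^{\alpha s_\alpha}$. For a given $n$, consider
\[
U(x)=\sqrt{x}-\Bigl(\frac{m_{1/2}}{m_{-1}}\Bigr)^{n}\frac1x,
\]
which belongs to $\UU(-1,1/2)$. A player who runs two separate accounts of size $1$, one with each of these isoelastic bets, has expected utility at least zero. Thus $f_n(2)\ge0$. A sequence of bets $\lambda_k$ fixed in advance reaches zero from capital $x$ only if
\[
x^{3/2}\ge\prod_{k=1}^n\frac{m_{1/2}}{\EE R_{\lambda_k}^{1/2}}\cdot\frac{\EE R_{\lambda_k}^{-1}}{m_{-1}}.
\]
No bet is optimal for both exponents, so every factor in the product exceeds a fixed number greater than one. The required capital is exponential in $n$.

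\section{Conclusion}

We can now price the machine from the introduction. If the gambles are bounded and your relative risk aversion stays between two positive constants, a factor $e^{Cb^2}$ in starting chips is enough. The same factor works for ten rounds or a million, and for two tables or a thousand. We have not tried to optimize $C$, and the value that the proof gives is large.

For the player of~\cite{SKSA}, with utility $\ln(1+x)$ and no borrowing or short selling, Theorem~\ref{th:illiquid} applies whenever one table has a higher mean than all the others and than cash. Note that $\ln(1+e^{-B}x)$ is at least $\ln(1+x)-B$ and at least $e^{-B}\ln(1+x)$. With $S$ the menu of that theorem, we obtain
\begin{equation}
f_n^S(x)\ge\max\bigl(f_n(x)-B,\ e^{-B}f_n(x)\bigr)\qquad\text{for all }n\text{ and }x.
\end{equation}
The first bound is the useful one in the Kelly region, where the value grows linearly with $n$. The second is useful in the region of bold play, where the value is exponentially small.

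These results show that some rule for turning the dial is nearly optimal, and the recursion~\eqref{menu} computes such a rule. They do not show that the explicit rule suggested by the WKB approximation has bounded cost. We also leave open the cases of unbounded risk aversion, unbounded gains and dependent rounds.

\begin{thebibliography}{99}

\bibitem{Kelly} J.~L. Kelly, \emph{A new interpretation of information rate}, Bell Syst. Tech. J. \textbf{35} (1956) 917.

\bibitem{SKSA} S.~Shalunov, A.~Kitaev, Y.~Shalunov and A.~Akopyan, \emph{Calculated boldness: optimizing financial decisions with illiquid assets}, arXiv:2012.13830.

\bibitem{BC} R.~M. Bell and T.~M. Cover, \emph{Competitive optimality of logarithmic investment}, Math. Oper. Res. \textbf{5} (1980) 161.

\bibitem{Merton} R.~C. Merton, \emph{Optimum consumption and portfolio rules in a continuous-time model}, J. Econ. Theory \textbf{3} (1971) 373.

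\bibitem{CS} D.~Cass and J.~E. Stiglitz, \emph{The structure of investor preferences and asset returns, and separability in portfolio allocation}, J. Econ. Theory \textbf{2} (1970) 122.

\bibitem{SST} W.~Schachermayer, M.~S\^irbu and E.~Taflin, \emph{In which financial markets do mutual fund theorems hold true?}, Finance Stoch. \textbf{13} (2009) 49.

\bibitem{MS} R.~C. Merton and P.~A. Samuelson, \emph{Fallacy of the log-normal approximation to optimal portfolio decision-making over many periods}, J. Financ. Econ. \textbf{1} (1974) 67.

\bibitem{Mossin} J.~Mossin, \emph{Optimal multiperiod portfolio policies}, J. Business \textbf{41} (1968) 215.

\bibitem{Hakansson} N.~H. Hakansson, \emph{Convergence to isoelastic utility and policy in multiperiod portfolio choice}, J. Financ. Econ. \textbf{1} (1974) 201.

\bibitem{HR} G.~Huberman and S.~Ross, \emph{Portfolio turnpike theorems, risk aversion, and regularly varying utility functions}, Econometrica \textbf{51} (1983) 1345.

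\bibitem{DRB} P.~H. Dybvig, L.~C.~G. Rogers and K.~Back, \emph{Portfolio turnpikes}, Rev. Financ. Stud. \textbf{12} (1999) 165.

\bibitem{GKRX} P.~Guasoni, C.~Kardaras, S.~Robertson and H.~Xing, \emph{Abstract, classic, and explicit turnpikes}, Finance Stoch. \textbf{18} (2014) 75.

\bibitem{BZ} B.~Bian and H.~Zheng, \emph{Turnpike property and convergence rate for an investment model with general utility functions}, arXiv:1409.7802.

\bibitem{Yamamichi} H.~Yamamichi, \emph{Convergence rates for portfolio turnpikes in stochastic factor models}, arXiv:2512.00346.

\bibitem{GMX} P.~Guasoni, J.~Muhle-Karbe and H.~Xing, \emph{Robust portfolios and weak incentives in long-run investments}, Math. Finance \textbf{27} (2017) 3, arXiv:1306.2751.

\bibitem{GT} F.~Guerra and F.~L. Toninelli, \emph{The thermodynamic limit in mean field spin glass models}, Commun. Math. Phys. \textbf{230} (2002) 71.

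\bibitem{KS} D.~Kramkov and M.~S\^irbu, \emph{On the two-times differentiability of the value functions in the problem of optimal investment in incomplete markets}, Ann. Appl. Probab. \textbf{16} (2006) 1352.

\end{thebibliography}

\end{document}
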